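# The price of Gaussian encoders in the robust information bottleneck

Claude

*Autonomous unpublished manuscript*

## Abstract

The robust information bottleneck selects a random feature $T$ of an input $X\in\mathbb R^d$ by trading its predictive value against the Fisher information $\Phi(T|X)$. Gaussian features are optimal for jointly Gaussian data, and are used on other data for tractability. We determine the cost of this restriction. For log-concave inputs and arbitrary labels, a Gaussian encoder matches the best unrestricted encoder, to any fixed accuracy, once its Fisher budget is enlarged by a certain factor. In the worst case, this factor is $\Theta(\sqrt d)$ for additive noise and $\Theta(\log^2 d)$ for input-dependent covariance. With $r$ stochastic layers, the factors become $\Theta(\log^{(r-1)}\sqrt d)$ and $\Theta((\log^{(2r-1)}d)^2)$, so no fixed depth is optimal up to a constant. The standard variational family, with diagonal covariance and polynomial width, loses a factor $\Omega(\sqrt d/\log d)$. The upper bounds follow from a simulation theorem that holds for arbitrary input densities. All the lower bounds are attained by one linear multiclass problem with standard Gaussian inputs.

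## 1 Introduction

Many learning systems deliberately inject noise into their features. In the variational information bottleneck [1] and related models [2, 3], a deterministic network computes the mean and covariance of a Gaussian vector, and later computations see only a sample of that vector. Since the discovery that tiny input perturbations can fool accurate classifiers [4], Gaussian noise has also become a standard source of robustness guarantees [5, 6]. The Gaussian distribution is easy to sample, differentiate, and analyze. It is less clear what one gives up by choosing it.

Pensia, Jog, and Loh [7] introduced a framework in which this question is precise. Building on Tishby et al. [8], they minimize a prediction loss plus a multiple of the Fisher information $\Phi(T|X)$ over all channels from the input $X$ to a feature $T$. By data processing, the penalty controls the local sensitivity of every classifier built on $T$. They show that Gaussian features are optimal when the input and label are jointly Gaussian, in parallel with Chechik et al. [9]. For general data, they optimize over Gaussian features with input-dependent mean and diagonal covariance. To our knowledge, the loss caused by this restriction has not been bounded in either direction.

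We define the *price* of a family of encoders as the factor by which its Fisher penalty must be discounted for it to compete with all encoders. For log-concave inputs, arbitrary labels, and any fixed additive tolerance, we obtain the following worst-case prices, where $\log^{(j)}$ is the $j$-fold logarithm.

| Family | Price |
|---|---|
| $T=\mu(X)+\text{Gaussian noise}$, any width | $\Theta(\sqrt d)$ |
| Diagonal input-dependent covariance, polynomial width | $\Omega(\sqrt d/\log d)$ and $O(\sqrt d)$ |
| Full input-dependent covariance | $\Theta(\log^2 d)$ |
| $r$ layers of additive Gaussian noise | $\Theta(\log^{(r-1)}\sqrt d)$ |
| $r$ Gaussian layers with input-dependent covariance | $\Theta((\log^{(2r-1)}d)^2)$ |

Thus, Gaussian optimality extends far beyond Gaussian data, up to a squared logarithm. The usual variational family misses this guarantee by a polynomial factor, however expressive its networks are. A low-rank covariance term or a second stochastic layer removes the polynomial loss.

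Our upper bounds start from the Poisson functional representation of Li and El Gamal [10] (see also [11]), and use side information at the decoder in the spirit of Braverman and Rao [12]. When the cost is mutual information, this representation shows that deterministic encoders lose only an additive logarithmic term. Its output is discontinuous in the input, however, so we must smooth it while controlling Fisher information. Comparison with Gaussian experiments is also central to Le Cam's asymptotic theory [13], and Lou et al. [14] give non-asymptotic reductions from a Gaussian location model to particular target models. In our setting the target is arbitrary, and we design the Gaussian experiment.

The closest question we know of arises in differential privacy. Steinke [15] asked whether Gaussian noise addition can match the exponential mechanism for selection. Leeman and Manurangsi [16] nearly achieve this with adaptive queries, and Asi et al. [17] study lower bounds for noisy aggregates. As in [16], our construction exploits a random gap between the best two candidates. Those works concern one task under worst-case sensitivity constraints, whereas we consider all tasks and charge only average Fisher information. Iterated-logarithm tradeoffs between rounds and cost are also familiar from communication complexity [18].

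Section 2 defines the price and states the main theorem. Section 3 develops the simulation theorem, Section 4 gives the matching lower bounds, and Section 5 discusses the scope of the results. Longer proofs appear in the appendices.

**Notation:** We write $|\cdot|$, $\|\cdot\|$, and $\|\cdot\|_F$ for the Euclidean, operator, and Frobenius norms, and $[y]_0^1$ for $y$ clipped to $[0,1]$. The letters $c,C$ denote positive universal constants that may change between lines, and $C_\delta$ depends only on $\delta$. Let $\operatorname{Log}y=\max\{1,\log y\}$. A superscript $(j)$ denotes $j$-fold composition, with $j=0$ giving the identity. We use two elementary facts. First, $\operatorname{Log}^{(j)}(ay)\le a\operatorname{Log}^{(j)}y$ for $a\ge1$. Second, $\exp^{(j)}(\operatorname{Log}^{(j)}y)\ge y$, with equality if $\operatorname{Log}^{(j)}y>1$.

## 2 Problem formulation

### 2.1 Relevance and robustness

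Throughout, $X$ has a density on $\mathbb R^d$ and $Y\to X\to T$ is a Markov chain. An *encoder* is a jointly measurable conditional density $p(t|x)$, with respect to a $\sigma$-finite measure $\nu$ on a standard Borel space, that is locally Lipschitz in $x\in\mathbb R^d$ for each $t$. Its Fisher matrix, defined for almost every $x$, and its Fisher information are
$$
\mathbf\Phi_T(x)=\int \nabla_x\log p(t|x)\,\nabla_x\log p(t|x)^\top p(t|x)\,\nu(dt),
\qquad
\Phi(T|X)=\mathbb E\operatorname{tr}\mathbf\Phi_T(X).
$$

A *task* consists of the law of $(X,Y)$ and a measurable loss $\ell(y,a)\in[0,1]$. We measure relevance by the Bayes risk $R(Y|T)=\inf_g\mathbb E\,\ell(Y,g(T))$. This includes the probability of error and, after rescaling, $\operatorname{mmse}(Y|T)$ for bounded $Y$. Remark 3 treats mutual information.

For $\beta>0$ and a family $\mathcal C$ of encoders, define
$$
V(\beta)=\inf_T\{R(Y|T)+\beta\Phi(T|X)\},
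\qquad
V_{\mathcal C}(\beta)=\inf_{T\in\mathcal C}\{R(Y|T)+\beta\Phi(T|X)\}.
$$

### 2.2 Families of encoders

We consider three families. Their parameters may be any measurable functions that are locally Lipschitz in $x$.

- **Gaussian encoders $\mathcal G_r$.** Here $T=(T_1,\dots,T_r)$. Given $x$ and the earlier layers $t_{<l}$, the layer $T_l$ has law $N(\mu_l(x,t_{<l}),\Sigma_l(x,t_{<l}))$, with $\Sigma_l\succ0$. The layers may have any finite dimensions.
- **Additive encoders $\mathcal A_r$.** These are the members of $\mathcal G_r$ in which no $\Sigma_l$ depends on $x$.
- **Mean-field encoders $\mathcal M_m$.** Here $T$ has at most $m$ coordinates, which are independent given $x$. Each coordinate is either a scalar Gaussian with input-dependent mean and variance, or a categorical variable with at most $m$ values.

The last family contains both the variational encoders and the logistic features of [7].

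Along a curve of parameters, the Fisher information of $N(\mu,\Sigma)$ is
$$
\dot\mu^\top\Sigma^{-1}\dot\mu+\tfrac12\|\Sigma^{-1/2}\dot\Sigma\,\Sigma^{-1/2}\|_F^2. \tag{1}
$$
In particular, optimizing over $\mathcal A_1$ amounts to Frobenius regularization of the Jacobian. Since each layer has a conditionally centered score, the Fisher information of a layered encoder is the sum of the expected Fisher informations of its layers. We refer to this as the chain rule.

### 2.3 The price of a family

For $\delta\in(0,1/2]$, let $\rho_\delta(\mathcal C,d)$ be the infimum of all $\rho\ge1$ such that
$$
V_{\mathcal C}(\beta/\rho)\le V(\beta)+\delta
$$
for every $\beta>0$ and every task in which $X$ has a log-concave density on $\mathbb R^d$. For $y\ge1$, set
$$
\lambda_{\mathcal A_r}(y)=\operatorname{Log}^{(r-1)}y,
\qquad
\lambda_{\mathcal G_r}(y)=\big(\operatorname{Log}^{(2r-1)}y\big)^2 .
$$

**Theorem 1.** *For all $d,r\ge1$, all $\delta\in(0,1/2]$, and $\mathcal C\in\{\mathcal A_r,\mathcal G_r\}$,*
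$$
c\,\lambda_{\mathcal C}(\sqrt d)\le\rho_\delta(\mathcal C,d)\le C_\delta\,\lambda_{\mathcal C}(\sqrt d).
$$
*Furthermore, $\rho_\delta(\mathcal M_m,d)\ge c\sqrt d/\log(2m)$ for every $m$, and $\rho_\delta(\mathcal M_m,d)\le C_\delta\sqrt d$ for $m\ge C_\delta d$.*

The constants do not depend on $r$. Hence $\Theta(\log^*d)$ Gaussian layers are necessary and sufficient for a bounded price, where $\log^*d$ counts the logarithms needed to reduce $d$ to at most $1$. For $\mathcal G_1$, the proof gives the explicit upper bound $C\log(1/\delta)\log^2(d/\delta)$.

## 3 Simulating an arbitrary encoder

We first show that a Gaussian encoder followed by a decoder can imitate any encoder. This result requires no log-concavity and makes no reference to the label.

**Theorem 2.** *Let $T$ be an encoder, $\delta\in(0,1/2]$, and $\sigma\in(0,\infty]$. Let $U=X/\sigma+Z_0$, where $Z_0\sim N(0,I_d)$ is independent of $(X,Y,T)$, and suppose $\mathcal I:=I(X;T|U)<\infty$. For $\mathcal C\in\{\mathcal A_r,\mathcal G_r\}$, there are encoders $T^\omega\in\mathcal C$ and decoders $g^\omega$, indexed by a random seed $\omega$ independent of the data, such that:*

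1. *The laws of $(X,g^\omega(T^\omega))$ and $(X,T)$ are within total variation distance $\delta$.*
2. *For almost every $x$,*
$$
\mathbb E_\omega\mathbf\Phi_{T^\omega}(x)\preceq\sigma^{-2}I_d+C\log(1/\delta)\,\lambda_{\mathcal C}\Big(\frac{\mathcal I+1}{\delta^2}\Big)\,\mathbf\Phi_T(x). \tag{2}
$$
3. *The total dimension of $T^\omega$ is at most $d+C_\delta(\mathcal I+r)$.*

When $\sigma=\infty$, the first term of (2) vanishes and $\mathcal I=I(X;T)$. For fixed $\delta$, one Gaussian layer then inflates the Fisher matrix by a factor $O(\log^2(2+I(X;T)))$ on average over the seed, in every direction and at almost every input. We describe the two ingredients below and assemble them in Appendix A.3.

### 3.1 A continuous Poisson race

Replacing $\nu$ by an equivalent measure, we may assume it is a probability measure. Let $\{(t_j,S_j)\}$ be a Poisson process with intensity $\nu(dt)\,dS$ on $S>0$. At input $x$, point $j$ has *arrival time* $z_j(x)=S_j/p(t_j|x)\in(0,\infty]$.

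Fix $N>0$ and retain the finitely many points with $S_j\le N$. With indices ranging over retained points, define
$$
M_j(x)=\min\Big\{1,\min_{i\ne j}z_i(x)\Big\},
\qquad
h_j(x)=\Big[\log\frac{M_j(x)}{z_j(x)}\Big]_0^1,
\qquad
h=\sum_jh_j .
$$
The function $h$ measures the lead of the winner, and vanishes wherever the winner changes. The following lemma is proved in Appendix A.1.

**Lemma 1.**

*(a) Each $h_j$ is locally Lipschitz, and at most one is nonzero at any $x$.*

*(b) For almost every $x$, we have $\mathbb E[\nabla h(x)\nabla h(x)^\top]\preceq5\,\mathbf\Phi_T(x)$.*

*(c) Fix $x$. Let $z_{(1)}<z_{(2)}$ be the first two arrival times of the entire process, let $T^*$ be the symbol of the first arrival, and put $h^*=[\log(\min\{1,z_{(2)}\}/z_{(1)})]_0^1$. Then $T^*\sim p(\cdot|x)$, the variables $T^*$ and $h^*$ are independent, and $\mathbb P(h^*=1)\ge e^{-2}$. If both arrivals are retained, then $h(x)=h^*$.*

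### 3.2 Transmitting the winner

We call $J$ the *active index* at $x$ if $h_J(x)>0$. To transmit it, we shift or stretch a Gaussian vector along a codeword $v_J$, by an amount that grows with $h(x)$. By (1), a shift of size $\sqrt n$ costs order $n$, whereas a stretch by a factor $\sqrt n$ costs only order $\log^2n$. Earlier layers reduce this cost by acting as gates, which rarely open at inputs where the next layer is varying.

**Lemma 2.** *Let $\{h_j\}$ be as above, let $v_j$ be unit vectors in $\mathbb R^n$ with $n\ge5$, and let $\mathcal C\in\{\mathcal A_r,\mathcal G_r\}$. There is an encoder in $\mathcal C$, consisting of $r-1$ scalars and a vector $G\in\mathbb R^n$, and a rule for accepting its output, such that:*

*(a) Its Fisher matrix is at most $C\lambda_{\mathcal C}(n)\nabla h\nabla h^\top$ almost everywhere.*

*(b) We have $G=Z+\xi v_J$, where $Z\sim N(0,I_n)$, the joint law of $(Z,\xi)$ depends only on $h(x)$, and $\xi=0$ if no index is active. Acceptance implies $|G|>10\sqrt n$.*

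*(c) The acceptance probability is $\varphi(h(x))$, where $\varphi$ depends only on $\mathcal C$ and $n$, and $\varphi(1)\ge1/4$.*

The construction is given in Appendix A.2.

**Remark 1.** For $\mathcal G_1$, the covariance in Theorem 2 is the identity plus a matrix of rank $O(\log(1/\delta))$. For $\mathcal A_1$, the covariance is the identity, so the encoder is also mean-field.

**Remark 2.** A single non-Gaussian gate removes the factor $\lambda_{\mathcal C}$. In the two-layer additive construction, replace the gate by a bit that fires with probability $\sin^2(\frac\pi2[2h-1]_0^1)$. Its Fisher matrix is at most $4\pi^2\nabla h\nabla h^\top$. The vector $G$ then costs nothing, because the gate never fires where the mean of $G$ varies.

### 3.3 Log-concave inputs

For log-concave inputs, the side information $U$ leaves little to transmit. The next lemma is a conditional form of the familiar use of log-Sobolev inequalities to bound mutual information by Fisher information; see Aras et al. [19].

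**Lemma 3.** *If $X$ has a log-concave density and $\sigma<\infty$, then $I(X;T|U)\le\sigma^2\Phi(T|X)/2$.*

*Proof.* Given $U=u$, the density of $X$ is a log-concave function times $\exp(-|x-\sigma u|^2/2\sigma^2)$. Every such law satisfies $\operatorname{Ent}(f)\le\frac{\sigma^2}2\mathbb E[|\nabla f|^2/f]$ for locally Lipschitz $f\ge0$ [20]. Apply this to $f=p(t|\cdot)$, and integrate over $t$ and $u$. ∎

*Proof of the upper bounds in Theorem 1.* Let $T$ have $0<\Phi(T|X)<\infty$, and take $\sigma^2=D/\Phi(T|X)$, so that $\mathcal I\le D/2$. Theorem 2 gives $\mathbb E_\omega\Phi(T^\omega|X)\le\rho\,\Phi(T|X)$, where
$$
\rho=\frac dD+C\log(1/\delta)\,\lambda_{\mathcal C}\Big(\frac{D+1}{\delta^2}\Big).
$$
Composing a decoder for $T$ with $g^\omega$ increases its expected loss by at most $\delta$. Averaging over the seed therefore gives
$$
V_{\mathcal C}(\beta/\rho)\le R(Y|T)+\beta\Phi(T|X)+\delta.
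$$
If $\Phi(T|X)=0$, the same inequality follows by letting $\sigma\to\infty$.

For $\mathcal A_1$, choose $D=\sqrt d$. By Remark 1, this also proves the bound for $\mathcal M_m$. For the other families, choose $D=d$ and use $\lambda_{\mathcal C}(d)\le4\lambda_{\mathcal C}(\sqrt d)$. ∎

## 4 A linear classification problem

Now let
$$
X\sim N(0,I_d),\qquad Y=\arg\max_{1\le j\le k}\langle X,w_j\rangle, \tag{3}
$$
where $w_1,\dots,w_k$ are unit vectors. Sampling a label from a softmax is accurate and has small Fisher information. Gaussian encoders with a much larger budget cannot even produce a short list containing the label.

**Theorem 3.** *For each $\delta\in(0,1/2]$, there is a constant $C_\delta$ such that whenever $C_\delta\le k\le e^{\sqrt d}$, the vectors in (3) can be chosen with the following properties:*

1. *Some encoder $p(j|x)\propto e^{a\langle x,w_j\rangle}$ satisfies $\mathbb P(T\ne Y)\le\delta$ and $\Phi(T|X)\le4\delta^{-1}\log k$.*
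2. *Put $\kappa=\lambda_{\mathcal C}(\log k)$ for $\mathcal C\in\{\mathcal A_r,\mathcal G_r\}$, and $\kappa=\log k/\log(2m)$ for $\mathcal C=\mathcal M_m$. Suppose $\kappa\ge C_\delta$, and let $T\in\mathcal C$ satisfy $\Phi(T|X)\le\kappa\log k/C_\delta$. Then every decoder producing a list $\mathcal D(T)$ of at most $k^{1-\delta}$ labels has*
$$
\mathbb P(Y\in\mathcal D(T))\le\delta.
$$

The softmax encoder has $I(X;T)\le\log k$, so the dependence on $\mathcal I$ in Theorem 2 is optimal. When $\log k\asymp\sqrt d$, a budget of order $\sqrt d$ suffices for the softmax. One additive layer needs at least order $d$, which is the cost of adding unit noise to the raw input.

The proof, in Appendix B.3, combines the next two lemmas.

### 4.1 Short paths that erase the label

For a Lipschitz path $\gamma:[0,1]\to\mathbb R^d$, write $p_s=p(\cdot|\gamma(s))$. Define its speed and length under the encoder by
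$$
v(s)^2=\int(\partial_s\log p_s)^2p_s\,d\nu,
\qquad
\operatorname{len}(\gamma)=\int_0^1v(s)\,ds .
$$

Let $\alpha_j\in[0,\pi]$ be the angle between $X$ and $w_j$. It has density $f(\alpha)\propto\sin^{d-2}\alpha$ and distribution function $F$. The quantiles $q_j=F(\alpha_j)$ are uniform, and $Y=\arg\min_jq_j$.

Draw an independent angle $\alpha'\sim f$. Let $\gamma_j$ be the arc that changes $\alpha_j$ to $\alpha'$, keeping fixed both $|X|$ and the direction of the component of $X$ orthogonal to $w_j$. Its endpoint $X^{(j)}$ is standard Gaussian and independent of $q_j$.

**Lemma 4.** *Let $\Lambda\ge1$, $d\ge C$, and $\max\{3,\Lambda\}\le k\le e^{\sqrt d}$. There are unit vectors with $|w_i-w_j|\ge1$ for $i\ne j$ such that $\mathbb P(q_Y>\Lambda/k)\le3e^{-\Lambda}$ and, for every encoder,*
$$
\sum_{j=1}^k\mathbb E\big[\mathbf 1\{q_j\le\Lambda/k\}\operatorname{len}(\gamma_j)\big]
\le C\Lambda\sqrt{\frac{\Phi(T|X)}{\log k}} .
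$$

The proof is in Appendix B.1. Although exponentially many arcs pass through a typical point, their directions are spread out. The encoder therefore cannot concentrate its Fisher information along them.

### 4.2 What can change along a short path

Lemma 4 applies to all encoders, including the softmax. A general encoder can move between mutually singular distributions along a path of length $\pi$. The restricted families cannot, and the next lemma, proved in Appendix B.2, quantifies the difference.

**Lemma 5.** *Let $T$ belong to $\mathcal A_r$, $\mathcal G_r$, or $\mathcal M_m$. There is a Markov kernel $Q$ with the following property. If $\eta\in(0,1)$, $L\ge1$, and a path of length at most $L$ joins $x$ to $x'$, then every measurable set $A$ satisfies*
$$
\mathbb P(T\in A\mid X=x)\le\eta+e^bQ_{x'}(A),
$$
*where*
$$
b=\begin{cases}
\exp^{(r-1)}(C_\eta L^2),&T\in\mathcal A_r,\\
\exp^{(2r-1)}(C_\eta L),&T\in\mathcal G_r,\\
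C_\eta L^2\log(2m),&T\in\mathcal M_m.
\end{cases}
$$

### 4.3 Consequences for the bottleneck

*Proof of the lower bounds in Theorem 1.* Take $k=\lfloor e^{\sqrt d}\rfloor$. Since prices are at least $1$, we may assume that $d$ and $\kappa$ exceed any fixed universal constant. Apply Theorem 3 with tolerance $1/10$, and call its constant $C_0$.

For the zero-one loss and $\beta=1/(400\log k)$, the softmax gives $V(\beta)\le0.2$. Every $T\in\mathcal C$ has either $R(Y|T)\ge0.9$ or $\Phi(T|X)>\kappa\log k/C_0$. Thus, whenever $\rho\le\kappa/(400C_0)$,
$$
V_{\mathcal C}(\beta/\rho)\ge0.9>V(\beta)+\delta .
$$
The claims follow from $\log k\ge\sqrt d/2$. ∎

**Remark 3.** The conclusions also apply to the objective $-I(T;Y)+\beta\Phi(T|X)$ when $Y$ takes $k$ values. In Theorem 2, couple $\hat T=g^\omega(T^\omega)$ with $T$ so that they differ with probability at most $\delta$. Conditioning on whether they differ gives
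$$
H(Y|\hat T)\le H(Y|T)+\delta\log k+H_2(\delta),
$$
where $H_2$ is the binary entropy. The upper bounds thus hold with tolerance $\delta\log k+H_2(\delta)$.

Conversely, apply Theorem 3 to the list of labels with posterior probability at least $k^{\delta-1}$. The restricted encoders in part 2 then satisfy $H(Y|T)\ge(1-\delta)^2\log k$. By Fano's inequality, the softmax satisfies $H(Y|T)\le\delta\log k+H_2(\delta)$.

## 5 Discussion

We have determined, up to constants, how far Gaussian encoders of every depth can be from solving the robust information bottleneck. The losses come from the form of the noise, and no improvement of the deterministic networks can remove them. With diagonal covariance, a polylogarithmic price requires width $\exp(d^{1/2-o(1)})$. With a low-rank covariance term, linear width suffices.

The results concern the population objective, and our simulation is not computationally efficient in general. The lower bounds concern the Fisher information of the whole feature $T$, which is the quantity penalized in training; a particular downstream classifier may be less sensitive. The full $\sqrt d$ gap uses $e^{\sqrt d}$ classes, and Theorem 3 gives a gap of order $\log k$ for smaller $k$. The exact dependence on the mean-field width and on the tolerance $\delta$ remains open.

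## Appendix A Proofs for Section 3

We use two standard tail bounds. If $Z\sim N(0,I_n)$, $v$ is uniform on the unit sphere of $\mathbb R^n$, $u$ is a fixed unit vector, and $t\ge0$, then
$$
\mathbb P(|Z|>2\sqrt n)\le e^{-n/2},
\qquad
\mathbb P(\langle v,u\rangle>t)\le e^{-nt^2/2}. \tag{4}
$$

### A.1 Proof of Lemma 1

The function $1/M_j=\max\{1,\max_{i\ne j}p(t_i|x)/S_i\}$ is locally Lipschitz and at least $1$. Hence $M_j/z_j$ is locally Lipschitz, and so is $h_j$. If $h_j(x)>0$, then $j$ arrives strictly first among the retained points. This proves (a).

For (b), write $s_j=\nabla_x\log p(t_j|x)$, and call a retained point *critical* if $|\log(M_j/z_j)|\le1$. Almost everywhere on $\{h=0\}\cup\{h=1\}$, we have $\nabla h=0$. Almost everywhere on $\{0<h_j<1\}$, either $\nabla h=s_j$, or $\nabla h=s_j-s_i$ for an index $i$ with $z_i=M_j$. The point $j$ is critical in both cases. In the second case $M_i=z_j$, so $i$ is critical too. Therefore,
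$$
\nabla h\nabla h^\top\preceq2\sum_{j\text{ critical}}s_js_j^\top .
$$
The Mecke formula [21, Theorem 4.1] evaluates the expectation of this sum by adding a point $(t,S)$ to the process and integrating against $\nu(dt)\,dS$. The value $M\le1$ for the added point depends only on the other points. The added point is critical only if
$$
e^{-1}Mp(t|x)\le S\le eMp(t|x).
$$
This interval has length at most $2.5\,p(t|x)$, and integrating over $t$ proves (b).

By the mapping theorem for Poisson processes [21], the pairs $(t_j,z_j(x))$ with finite arrival time form a Poisson process of intensity $p(t|x)\nu(dt)\,dz$. The arrival times thus have unit rate, and their symbols are i.i.d. from $p(\cdot|x)$, independently of the times. Finally,
$$
\mathbb P(h^*=1)\ge\mathbb P(z_{(1)}\le e^{-1},\ z_{(2)}>1)=e^{-2}.
$$
The last assertion of (c) follows from the definitions. ∎

### A.2 Proof of Lemma 2

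Set $g_l=[2^lh-1]_0^1$ for $1\le l\le r$. The first $r-1$ layers are scalar gates. A layer is *on* if all earlier gates have fired; otherwise it outputs standard Gaussian noise. When the layers are on, they are defined as follows, with $Z,Z',Z_1,Z_2,\dots$ independent standard Gaussians.

| | $\mathcal A_r$ | $\mathcal G_r$ |
|---|---|---|
| $b_1$ | $1+\operatorname{Log}^{(r-1)}(6n)$ | $1+\operatorname{Log}^{(2r-1)}(6n)$ |
| $b_{l+1}$ | $e^{b_l}$ | $\exp(e^{b_l})$ |
| $a_l$ | $\sqrt{32b_l}$ | $2b_l$ |
| Gate $T_l$ | $a_lg_l+Z_l$ | $e^{a_lg_l}Z_l$ |
| Gate fires if | $T_l>a_l/2$ | $\lvert T_l\rvert>e^{b_l}$ |
| $\xi$ in $G=Z+\xi v_J$ | $a_rg_r$ | $\sqrt{e^{2a_rg_r}-1}\,Z'$ |

We accept if all gates fire and $|G|>10\sqrt n$.

In the second construction, $G$ has covariance $I_n+(e^{2a_rg_r}-1)v_Jv_J^\top$. In both constructions, $J$ is locally constant on $\{h>0\}$, and $G$ is pure noise on $\{h<2^{-r}\}$. These open sets cover $\mathbb R^d$, so all parameters are locally Lipschitz. Part (b) holds by construction.

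Let $\varepsilon_l$ be the probability that gate $l$ fires when $g_l=0$. It is at most $e^{-4b_l}$ in the first construction and $\exp(-e^{2b_l}/2)$ in the second. Since $b_l\ge l+1$, both satisfy
$$
a_{l+1}^2\varepsilon_l\le32e^{-3b_l}\le32e^{-3(l+1)} .
$$
By (1), the Fisher matrix of layer $l$ when it is on is at most
$$
2a_l^2\nabla g_l\nabla g_l^\top=2a_l^24^l\,\mathbf 1\{2^{-l}<h<2^{1-l}\}\,\nabla h\nabla h^\top .
$$
For $l\ge2$, the indicator forces $g_{l-1}=0$, so the layer is on with probability at most $\varepsilon_{l-1}$. The chain rule bounds the total Fisher matrix by
$$
\Big(8a_1^2+64\sum_{l\ge2}(4e^{-3})^l\Big)\nabla h\nabla h^\top\preceq C\lambda_{\mathcal C}(n)\nabla h\nabla h^\top ,
$$
which proves (a).

By rotational invariance, the acceptance probability depends only on $h(x)$. Suppose $h(x)=1$. Each gate that is on fails with probability at most $e^{-b_l}$, so all gates fire with probability at least $1/2$. Suppose they do. In the first construction, $b_r\ge6n$, so $|\xi|\ge13\sqrt n$. In the second, $e^{b_r}\ge6n$, so $|\xi|\ge13\sqrt n$ whenever $|Z'|\ge1/2$. Since $\mathbb P(|Z'|\ge1/2)\ge0.6$ and $\mathbb P(|Z|\le2\sqrt n)\ge0.9$, the norm test passes with probability at least $1/2$. This proves (c). ∎

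### A.3 Proof of Theorem 2

Set
$$
K=\lceil30\log(2/\delta)\rceil,\qquad B=\frac{10K(\mathcal I+1)}{\delta},\qquad n=\lceil5B\rceil .
$$
The seed consists of $K$ independent Poisson processes as in Section 3.1, with an independent uniform unit vector $v_j\in\mathbb R^n$ attached to each point. The truncation level $N$ is chosen below.

For each process, apply Lemma 2 with independent noise. The encoder $T^\omega$ runs these $K$ copies in parallel and includes $U$ in its first layer. The feature $U$ has Fisher matrix $\sigma^{-2}I_d$, and $n\le C(\mathcal I+1)/\delta^2$. Parts 2 and 3 therefore follow from Lemmas 1 and 2.

Let $\bar p(t|u)=\mathbb E[p(t|X)\mid U=u]$. For each copy, the decoder forms the list
$$
\mathcal L=\{j:\ S_j\le N,\ S_j\le e^B\bar p(t_j|U)\},
$$
which has expected size at most $e^B$. It takes the first accepted copy and outputs the symbol $t_j$, for $j\in\mathcal L$ maximizing $|\langle G,v_j\rangle|$. If this is undefined, it outputs a fixed symbol.

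We compare the output with an exact sample. Let $(T_i^*,h_i^*)$ be the variables of Lemma 1(c) for copy $i$ at input $X$. If the first two arrivals of that copy are retained, let $A_i^*$ be its acceptance indicator. Otherwise, draw $A_i^*$ afresh with success probability $\varphi(h_i^*)$. Given $X$ and the seed, the $A_i^*$ are independent Bernoulli variables with means $\varphi(h_i^*)$.

By Lemma 1(c), these indicators are independent of the symbols $T_i^*$ given $X$. Let $i_*$ be the first index with $A_i^*=1$, or $i_*=1$ if there is none. Then $T^*_{i_*}$ has conditional law exactly $p(\cdot|X)$.

Consider four bad events.

1. No $A_i^*$ equals $1$. This has probability at most $(1-e^{-2}/4)^K\le\delta/2$.
2. In some copy, one of the first two arrivals is not retained. This probability tends to zero as $N\to\infty$, and we choose $N$ to make it at most $\delta/10$.
3. In some copy, $p(T_i^*|X)>e^B\bar p(T_i^*|U)$. The triple $(X,U,T_i^*)$ has the law of $(X,U,T)$. The logarithm of $p/\bar p$ thus has mean $\mathcal I$, and its negative part has mean at most $1$. Markov's inequality bounds the probability by $K(\mathcal I+1)/B=\delta/10$.
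4. In some copy, $|Z|>2\sqrt n$, or an inactive $j\in\mathcal L$ has $|\langle G,v_j\rangle|>0.9|G|$. Given $X$, $U$, and the Poisson process, the inactive codewords are uniform and independent of $G$. By (4), the probability is at most $K(e^{-n/2}+2e^{B-0.4n})\le3Ke^{-B}\le3\delta/10$.

Suppose none occurs. The decoder then selects copy $i_*$. In that copy, $|G|>10\sqrt n$ and $|Z|\le2\sqrt n$, so there is an active index $J$. It is the first arrival, and $z_J<1$. Hence
$$
S_J<p(t_J|X)\le e^B\bar p(t_J|U),
$$
so $J\in\mathcal L$. The distance from $G$ to the line spanned by $v_J$ is at most $|G|/5$, so $|\langle G,v_J\rangle|>0.9|G|$. The decoder therefore outputs $t_J=T^*_{i_*}$. The four probabilities sum to at most $\delta$, which proves part 1. ∎

## Appendix B Proofs for Section 4

### B.1 Proof of Lemma 4

First fix the vectors $w_j$. Let $\tau_j(x)$ be the unit vector orthogonal to $x$ along which $\alpha_j$ increases fastest. By the theorems of Rademacher and Fubini, almost every arc $\gamma_j$ has speed $|x|(\tau_j^\top\mathbf\Phi_T(x)\tau_j)^{1/2}$ when parametrized by its angle.

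Fix an angle $\alpha$ with $F(\alpha)=q$. The probability that $q_j\le\Lambda/k$ and that $\alpha$ lies between $\alpha_j$ and $\alpha'$ equals
$$
\min\{q,\Lambda/k\}(1-q)+(\Lambda/k-q)_+\,q\le2\min\{q,\Lambda/k\}(1-q).
$$
The radius and the orthogonal direction of $X$ are independent of both angles. Integrating over $\alpha$, and multiplying and dividing by $f(\alpha)$, gives
$$
\mathbb E\big[\mathbf 1\{q_j\le\Lambda/k\}\operatorname{len}(\gamma_j)\big]
\le\mathbb E\Big[\theta(q_j)\,|X|\sqrt{\tau_j^\top\mathbf\Phi_T(X)\tau_j}\Big], \tag{5}
$$
where $\theta(q)=2\min\{q,\Lambda/k\}(1-q)/f(F^{-1}(q))$.

We have $-(\log f)''\ge d-2$. Under this condition, the Gaussian isoperimetric comparison [22] states that $f(F^{-1}(q))$ is at least $\sqrt{d-2}$ times the standard normal density at its own $q$-quantile. The usual Gaussian tail bounds then give $f(F^{-1}(q))\ge c\,q(1-q)\sqrt{d\log(e/q)}$. Consequently,
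$$
\theta(q)\le\frac{C\min\{1,\Lambda/(kq)\}}{\sqrt{d\log(e/q)}} .
$$

Let $n=\lceil\log_2k\rceil$. At each $x$, partition the labels into
$$
E_0=\{j:q_j\le2^{-n}\},\qquad E_i=\{j:2^{i-n-1}<q_j\le2^{i-n}\}\quad(1\le i\le n).
$$
For $j\in E_i$, we have $\theta(q_j)\le\theta_i:=C\Lambda2^{-i}/\sqrt{d(n-i+1)}$. Put $\Gamma_i=\sum_{j\in E_i}\tau_j\tau_j^\top$. By Cauchy–Schwarz,
$$
\sum_{j\in E_i}\sqrt{\tau_j^\top\mathbf\Phi_T\tau_j}
\le\sqrt{|E_i|\operatorname{tr}(\mathbf\Phi_T\Gamma_i)}
\le\sqrt{|E_i|\,\|\Gamma_i\|\operatorname{tr}\mathbf\Phi_T}.
$$
The sum of (5) over $j$ is therefore at most
$$
\sqrt{\Phi(T|X)\,\mathbb E W(X)^2},
\qquad\text{where}\quad
W(x)=|x|\sum_{i=0}^n\theta_i\sqrt{|E_i|\,\|\Gamma_i\|}. \tag{6}
$$
Note that $W$ does not depend on the encoder.

Now draw the $w_j$ independently and uniformly from the sphere. For fixed $x\ne0$, the $q_j$ are i.i.d. uniform. The $\tau_j$ are i.i.d. uniform unit vectors in $x^\perp$, independent of the $q_j$. The standard bound for matrices with independent subgaussian rows [23, Theorem 4.6.1] gives
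$$
\mathbb E\big[\|\Gamma_i\|\ \big|\ E_i\big]\le C(1+|E_i|/d).
$$
Since $|E_i|$ is binomial with mean at most $2^i$, it follows that $\mathbb E[|E_i|\,\|\Gamma_i\|]\le C(2^i+4^i/d)$. Using $\mathbb E|X|^2=d$ and Minkowski's inequality,
$$
\big(\mathbb E_w\mathbb E_XW^2\big)^{1/2}
\le C\Lambda\sum_{i=0}^n\frac{2^{-i/2}+d^{-1/2}}{\sqrt{n-i+1}}
\le C\Lambda\Big(\frac1{\sqrt n}+\sqrt{\frac nd}\Big)
\le\frac{C\Lambda}{\sqrt{\log k}} .
$$
The last step uses $\log k\le\sqrt d$. We also have $\mathbb E_w\mathbb P(q_Y>\Lambda/k)=(1-\Lambda/k)^k\le e^{-\Lambda}$.

By Markov's inequality, each of $\mathbb E_XW^2$ and $\mathbb P(q_Y>\Lambda/k)$ exceeds three times its mean with probability at most $1/3$. By (4), the separation condition fails with probability at most $k^2e^{-d/8}<1/3$. Some choice of vectors avoids all three events, and (6) completes the proof. ∎

### B.2 Proof of Lemma 5

Write $P_s$ and $\mathbb E_s$ for the law and expectation at $\gamma(s)$, where $\gamma(0)=x$ and $\gamma(1)=x'$.

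**One Gaussian layer.** We claim that along a Gaussian path of length $y$,
$$
\mathbb E_0\int_0^1|\partial_s\log p_s(T)|\,ds\le\psi(y), \tag{7}
$$
where $\psi(y)=y+y^2$ if the covariance is constant, and $\psi(y)=Cye^{Cy}$ with $C\ge1$ in general.

After an affine change of variables, assume $P_0=N(0,I)$. For constant covariance, $\partial_s\log p_s=\langle\dot\mu_s,T-\mu_s\rangle$ and $|\mu_s|\le y$, which gives (7).

In general, put
$$
a=\Sigma_s^{-1/2}\dot\mu_s,\qquad A=\Sigma_s^{-1/2}\dot\Sigma_s\Sigma_s^{-1/2},\qquad Z=\Sigma_s^{-1/2}(T-\mu_s).
$$
By (1), $|a|\le v(s)$ and $\|A\|_F\le\sqrt2\,v(s)$. Moreover,
$$
\partial_s\log p_s=\langle a,Z\rangle+\tfrac12(Z^\top AZ-\operatorname{tr}A).
$$
Let $\chi=e^{\sqrt2y}$. Since $|\partial_s\log(u^\top\Sigma_su)|\le\|A\|$ for every $u\ne0$, the eigenvalues of $\Sigma_s$ lie in $[\chi^{-1},\chi]$. Integrating $\dot\mu_s$ and $\partial_s\Sigma_s^{-1}$ then gives
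$$
|\mu_s|\le\sqrt\chi\,y,\qquad\|\Sigma_s^{-1}-I\|_F\le\sqrt2\,\chi y .
$$
Under $P_0$, we have $Z=\zeta+\tilde Z$, with $|\zeta|\le\chi y$ and $\tilde Z\sim N(0,\Sigma_s^{-1})$. Thus $\mathbb E_0|\langle a,Z\rangle|\le v(s)(\chi y+\sqrt\chi)$. Next, expand
$$
Z^\top AZ-\operatorname{tr}A
=\zeta^\top A\zeta+2\zeta^\top A\tilde Z+\big(\tilde Z^\top A\tilde Z-\operatorname{tr}(A\Sigma_s^{-1})\big)+\operatorname{tr}\big(A(\Sigma_s^{-1}-I)\big).
$$
The expected absolute values of the four terms are at most $\|A\|_F$ times $\chi^2y^2$, $2\chi^{3/2}y$, $\sqrt2\chi$, and $\sqrt2\chi y$, respectively. Hence $\mathbb E_0|\partial_s\log p_s|\le C\chi^2(1+y)^2v(s)$, and integration proves (7).

**Several Gaussian layers.** Take $Q_{x'}=P_1$. Let $v_l(s,t_{<l})$ be the speed of layer $l$ with the earlier layers held fixed, and define
$$
L_l(t_{<l})=\int_0^1v_l(s,t_{<l})\,ds,
\qquad
\Delta_l=\int_0^1|\partial_s\log p_s(T_l|T_{<l})|\,ds .
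$$
Starting from $b_0=0$, set
$$
\eta_l=\eta2^{-l-1},\qquad y_l=e^{b_{l-1}}L/\eta_l,\qquad b_l=b_{l-1}+\psi(y_l)/\eta_l .
$$
Let $\Omega_l$ be the event that $\Delta_i\le\psi(y_i)/\eta_i$ for all $i\le l$. It depends only on the first $l$ layers. On $\Omega_l$, their joint densities satisfy $p_0\le e^{b_l}p_s$ for every $s$.

By the chain rule, $\mathbb E_sv_l(s,T_{<l})\le v(s)$. Therefore,
$$
\mathbb E_0[\mathbf 1_{\Omega_{l-1}}L_l]\le e^{b_{l-1}}\int_0^1\mathbb E_sv_l(s,T_{<l})\,ds\le e^{b_{l-1}}L .
$$
Markov's inequality gives $P_0(\Omega_{l-1},L_l>y_l)\le\eta_l$. Applying (7) conditionally on $T_{<l}$, and Markov's inequality again, yields $P_0(\Omega_{l-1}\setminus\Omega_l)\le2\eta_l$. Thus $P_0(\Omega_r)\ge1-\eta$, and the lemma holds with $b=b_r$.

It remains to bound $b_r$. Let $\Psi=\exp$ for $\mathcal A_r$ and $\Psi=\exp^{(2)}$ for $\mathcal G_r$. For $l\ge2$, we have $b_{l-1}\ge L/\eta_{l-1}^2\ge L/\eta_l\ge1$. Hence
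$$
b_l\le b_{l-1}+b_{l-1}\psi(b_{l-1}e^{b_{l-1}})\le\Psi(C_1b_{l-1})
$$
for a universal $C_1\ge1$. Since $2C_1\Psi(u)\le\Psi(2u)$ for $u\ge C_1$, we obtain $2C_1b_l\le\Psi(2C_1b_{l-1})$, and so $b_r\le\Psi^{(r-1)}(2C_1b_1)$. Finally, $b_1\le C_\eta L^2$ for $\mathcal A_r$ and $b_1\le e^{C_\eta L}$ for $\mathcal G_r$. This gives both bounds, with constants independent of $r$.

**Mean-field encoders.** Let $P^i$ and $\tilde P^i$ be the laws of coordinate $i$ at $x$ and $x'$, and let $L_i$ be its path length. Squared speeds add over coordinates, so Minkowski's inequality gives $\sum_iL_i^2\le L^2$.

For a categorical coordinate, let $R^i$ be uniform. For a Gaussian coordinate, let $R^i$ be the Cauchy law whose location and scale are the mean and standard deviation of $\tilde P^i$. Define
$$
Q^i=(1-1/m)\tilde P^i+R^i/m,\qquad Q_{x'}=\bigotimes_iQ^i .
$$

In the categorical case, $dP^i/dQ^i\le m^2$. In the Gaussian case, normalize so that $\tilde P^i=N(0,1)$ and $P^i=N(\mu,\varsigma^2)$. By (1), $|\log\varsigma|\le L_i$ and $|\mu|\le L_ie^{L_i}$. Therefore,
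$$
\frac{dP^i}{dQ^i}\le Cm\,\frac{1+\mu^2+\varsigma^2}{\varsigma}\le Cme^{5L_i}.
$$

Write $d_H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. Integrating the derivative of the square-root density gives $d_H(P^i,\tilde P^i)\le L_i/2$. By convexity, $d_H^2(P^i,Q^i)\le\min\{L_i^2,2\}+2/m$.

We now use the inequality $D(P\|Q)\le C(1+\log M)\,d_H^2(P,Q)$, valid whenever $dP/dQ\le M$ [24, Lemma 5]. It yields
$$
D(P_0\|Q_{x'})\le C\sum_i\big(\log(2m)+L_i\big)\big(\min\{L_i^2,2\}+2/m\big)\le CL^2\log(2m).
$$
The positive part of $\log(dP_0/dQ_{x'})$ has $P_0$-mean at most $D(P_0\|Q_{x'})+1$. By Markov's inequality, it exceeds $C_\eta L^2\log(2m)$ with probability at most $\eta$. This completes the proof. ∎

### B.3 Proof of Theorem 3

Set $\eta=\delta/4$ and $\Lambda=\log(3/\eta)$, and choose the vectors from Lemma 4. Its hypotheses hold if $C_\delta$ is large enough.

**The softmax encoder.** Let $\bar w(x)$ and $\Sigma(x)$ be the mean and covariance of $w_T$ given $X=x$. Direct differentiation gives $\mathbf\Phi_T=a^2\Sigma$ and $\operatorname{div}\bar w=a\operatorname{tr}\Sigma$. By Gaussian integration by parts,
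$$
a\,\mathbb E\operatorname{tr}\Sigma(X)=\mathbb E\langle X,\bar w(X)\rangle\le\mathbb E\max_j\langle X,w_j\rangle\le\sqrt{2\log k}.
$$
Since the vectors are $1$-separated and $Y$ is the most likely output,
$$
\operatorname{tr}\Sigma(x)\ge\tfrac12\Big(1-\sum_jp(j|x)^2\Big)\ge\tfrac12\,\mathbb P(T\ne Y\mid X=x).
$$
Taking $a=2\sqrt{2\log k}/\delta$ proves part 1.

**The restricted encoders.** Set $L^2=\epsilon\kappa$, where $\epsilon>0$ is small and depends only on $\delta$. We take $C_\delta$ large in terms of $\epsilon$ and $\delta$, so that $L\ge1$.

We claim that the exponent in Lemma 5 satisfies $b\le\frac\delta2\log k$. For $\mathcal M_m$, this is immediate. For the Gaussian families, let $j=r-1$ or $j=2r-1$, as appropriate. Then
$$
\operatorname{Log}^{(j)}\Big(\frac\delta2\log k\Big)\ge\frac\delta2\operatorname{Log}^{(j)}(\log k)>1,
$$
where the last inequality uses $\kappa\ge C_\delta$. For small $\epsilon$, the middle expression is at least $C_\eta L^2$ for $\mathcal A_r$ and at least $C_\eta L$ for $\mathcal G_r$. Applying $\exp^{(j)}$ proves the claim.

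By Lemma 4, $\mathbb P(q_Y>\Lambda/k)\le\eta$. The same lemma and Markov's inequality give
$$
\mathbb P\big(q_Y\le\Lambda/k,\ \operatorname{len}(\gamma_Y)>L\big)
\le\frac{C\Lambda}{L}\sqrt{\frac{\Phi(T|X)}{\log k}}
\le\frac{C\Lambda}{\sqrt{\epsilon C_\delta}}\le\eta .
$$
Outside these two events, apply Lemma 5 conditionally on $(X,\alpha')$, to the path $\gamma_Y$ and the set $\{t:Y\in\mathcal D(t)\}$. Bounding the term with $j=Y$ by the sum over all $j$, we obtain
$$
\begin{aligned}
\mathbb P(Y\in\mathcal D(T))
&\le3\eta+e^b\sum_j\mathbb E\Big[\mathbf 1\{q_j\le\Lambda/k\}\,Q_{X^{(j)}}\{t:j\in\mathcal D(t)\}\Big]\\
&=3\eta+e^b\,\frac\Lambda k\,\mathbb E\int|\mathcal D(t)|\,Q_X(dt)\\
&\le3\eta+\Lambda k^{-\delta/2}.
\end{aligned}
$$
The equality holds because $X^{(j)}$ is standard Gaussian and independent of $q_j$. For $k\ge C_\delta$, the last expression is at most $\delta$. ∎
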